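# A Sharp Threshold for Matching Random Geometric Graphs with Noisy Features, Attained by a Shallow Graph Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp limits for matching two graphs with vertex features are known when the features are independent of the edges. We treat the case in which both come from the same latent positions. Two random geometric graphs on $n$ vertices are built from $\rho$-correlated Gaussian positions in $\mathbb R^d$, and each vertex carries its position corrupted by noise of variance $\sigma^2$. Let $\alpha=n/(n+\sigma^2d)$. We prove that a cross-fitted graph neural network, followed by linear assignment, recovers the matching exactly once $\alpha^2\rho^2d\ge(4+\varepsilon)\log n$. It suffices that $d$, and the ratio of the average degree to $d$, be at least polylogarithmic in $n$. The depth is bounded when both are polynomial. We also prove that no estimator improves the constant $4$ when $\alpha\to1$, or when $\alpha\to0$ and $\alpha^2d\gg\sqrt{n\log n}$. In contrast to the independent case, the threshold is not additive: the network can succeed when the graphs alone and the features alone both fall short by polynomial factors. The proofs use a decoupling inequality for rotation-equivariant statistics and an expansion of the posterior of a hidden rotation.

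## 1 Introduction

A common way to match the vertices of two networks is to run the same graph neural network (GNN) on each and pair up similar embeddings. This should work well when edges and features reflect the same latent geometry, since the neighbours of a vertex then help to denoise it. Liu and Austern (2025) proved such a guarantee for sparse binary features and showed that its noise condition is tight up to logarithmic factors. For the standard high-dimensional model with Gaussian positions, two questions have, to our knowledge, remained open. What is the exact threshold for matching from edges and noisy features together? Can a shallow network reach it?

Three benchmarks frame the problem.

- If the latent positions are observed, the threshold is $\rho^2d=4\log n$ (Dai et al., 2019).
- With only the noisy features, it is $\rho^2d/(1+\sigma^2)^2=4\log n$.
- The graphs determine the positions at best up to a rotation. With only the graphs, one also needs $n\rho^4\gtrsim\log n$.

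When features are independent of edges, the two sources of information add. Here they interact. The graph reveals the shape of the point cloud, so all $n$ feature vectors can be pooled to estimate its orientation. This estimate has squared correlation $\alpha=n/(n+\sigma^2d)$ with the truth, and the resulting threshold is
$$\alpha^2\rho^2d=4\log n.$$
For example, take $d=n^{0.75}$, average degree $n^{0.8}$ and $\sigma^2=n^{0.3}$. The features alone require $\rho^2\ge n^{-0.15}$, and the graphs alone require $\rho^2\ge n^{-0.5}$. Together they have the sharp threshold $\rho^2=4n^{-0.65}\log n$, which a network of bounded depth attains.

The main obstacle in the upper bound is that denoising does not suffice. The matching signal in an inner product of two embeddings is $\alpha\rho d$, which can be as small as $\sqrt{d\log n}$. Embedding errors of norm $o(\sqrt d)$ could swamp it, and the errors in the two graphs are dependent. We show that rotational symmetry forces these errors to be nearly orthogonal.

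For the lower bound when $\alpha\to0$, revealing the orientation gives away too much. We integrate it out and show that the likelihood ratio of a transposition remains approximately Gaussian in the relevant tail.

In summary, we (1) give a polynomial-time network that matches sparse geometric graphs at polynomially small correlation, and (2) prove that it is optimal among all estimators, including the constant, in the two regimes stated in the abstract. Section 4.3 describes what our bounds give elsewhere.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Limits are as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. The letters $c,C$ denote absolute constants, and $a\lesssim b$ means $a\le Cb$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. Primes mark objects belonging to the second graph.

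## 2 Related work

**Matching with features.** Dai et al. (2019) found the threshold for Gaussian databases. Ganassali (2022) and Wu et al. (2022) found it for graphs with Gaussian weights. Models that combine edges with independent features are studied by Yang and Chung (2024), Ahmad Yarandi and Ganassali (2026), and Huang, Tian and Yang (2026). Their exact-recovery thresholds add an edge term to a feature term.

**Geometric matching.** Wang et al. (2022) consider complete geometric graphs in low dimension. For high-dimensional point clouds known up to rotation, Niu et al. (2026) give an efficient algorithm at constant correlation. They also show that $\rho^2\gtrsim\max\{\log n/d,\sqrt{\log n/n}\}$ suffices statistically. The crossover between these two terms is analysed in arXiv:2612.35029. For correlated random geometric graphs, Huang, Jiao, Li and Li (2026) develop efficient algorithms, and the companion paper (arXiv:2612.38487) obtains a statistical threshold of the same two-regime form. We claim no novelty for the feature-free case of our lower bound.

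**Message passing on geometric graphs.** The closest work is that of Liu and Austern (2025), from which we take the scheme of a fixed network followed by linear assignment. Laha et al. (2026) denoise Gaussian covariates with rescaled neighbourhood averages. They use cross-fitting to separate selection from averaging, and rotational invariance to turn norm bounds into covariance bounds. We use both devices, but we split vertices instead of coordinates, and we need tail bounds across two dependent graphs. Without features, Mao and Zhang (2024) show that latent inner products cannot be recovered once $d\gtrsim np\log(1/p)$. Up to logarithms, this is the boundary of the range we cover.

## 3 Matching on random graphs

### 3.1 Graph distribution

Let $(x_i,x_i')$, $i\in[n]$, be independent pairs of jointly Gaussian $N(0,I_d)$ vectors with $\mathbb E\,x_ix_i'^\top=\rho I_d$, where $0<\rho\le1$. Put $\theta_i=x_i/\|x_i\|$, and let $\pi_*$ be an independent uniform permutation. For $0\le\tau<1$ and $0\le q_0<q_1\le1$, set
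$$\phi(u)=q_0+(q_1-q_0)\mathbf 1\{u\ge\tau\}.$$

Given the positions and $\pi_*$, all edges are independent. The first graph $A$ joins $i$ and $j$ with probability $\phi(\langle\theta_i,\theta_j\rangle)$. The second graph $A'$ joins $\pi_*(i)$ and $\pi_*(j)$ with probability $\phi(\langle\theta_i',\theta_j'\rangle)$.

The choice $(q_0,q_1)=(0,1)$ gives the usual spherical geometric graph. Other choices delete true edges and insert spurious ones.

### 3.2 Feature distribution

Vertex $i$ of the first graph carries $y_i=x_i+\sigma e_i$. Vertex $\pi_*(i)$ of the second carries $y_i'=x_i'+\sigma e_i'$. The noise vectors are independent $N(0,I_d)$. Stacking rows gives $Y=X+\sigma E$.

### 3.3 Asymptotic regime and parameters

All parameters may depend on $n$. With $u=\langle\theta_1,\theta_2\rangle$, define
$$p=\mathbb E\phi(u),\qquad \lambda=\mathbb E[u\phi(u)],\qquad s=\frac{n\lambda^2}{p},\qquad \gamma=\frac{n}{\sigma^2d},\qquad \alpha=\frac{\gamma}{1+\gamma}.$$
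The quantity $s$ is the signal-to-noise ratio of the graph. We assume
$$\Lambda:=\min\{d,s\}\ge(\log n)^{12}.\tag{A}$$
If $q_0=0$, then $s\gtrsim np/d$, so the average degree need only exceed $d$ by a polylogarithmic factor. In all cases $s\le n/d$ (Appendix C). We have not optimized the exponent $12$.

**Problem statement.** Recover $\pi_*$ exactly from the two graphs and their features.

## 4 Main results

### 4.1 Matching algorithm through cross-fitted message passing

Let $\bar A_{ij}=A_{ij}-p$ for $i\ne j$, and $\bar A_{ii}=0$. Let $\mathrm{Norm}$ rescale each nonzero row of a matrix to length $\sqrt d$.

> **Algorithm 1.** *Input:* both graphs with their features, the density $p$, and an integer $m$.
>
> 1. **Folds.** Split $[n]$ into $\lceil\log n\rceil$ fixed folds of nearly equal size, ordered cyclically.
> 2. **Embedding.** For each fold $\mathcal T$, let the *relay* $\mathcal R$ be the next fold and the *core* $\mathcal C$ be all remaining vertices. The embeddings $h_i$, $i\in\mathcal T$, are the rows of
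> $$\mathrm{Norm}\Big(\bar A_{\mathcal T\mathcal R}\,\mathrm{Norm}\big(\bar A_{\mathcal R\mathcal C}\,(\bar A_{\mathcal C\mathcal C})^m\,Y_{\mathcal C}\big)\Big).$$
> Compute $h_j'$ from the second graph in the same way.
> 3. **Assignment.** Return a permutation $\hat\pi$ maximizing $\sum_i\langle h_i,h'_{\hat\pi(i)}\rangle$.

The network has $m+2$ layers and runs in polynomial time. It does not use $\rho$ or $\sigma$.

### 4.2 Exact recovery guarantee

Throughout, $\varepsilon\in(0,1)$ is fixed.

**Theorem 4.1.** *Assume (A) and $2\log n/\log\Lambda\le m\le\log n$. If*
$$\alpha^2\rho^2d\ge(4+\varepsilon)\log n,$$
*then Algorithm 1 returns $\pi_*$ w.h.p.*

The depth can be taken bounded when $\Lambda\ge n^c$. The recovery condition does not involve the edge density, so sparsity and edge noise cost nothing as long as (A) holds.

The case $\rho=1$ consists of two noisy copies of one graph, which is the Gaussian analogue of the setting of Liu and Austern (2025). There the theorem allows $\sigma^2$ up to $(1-\varepsilon)n/(2\sqrt{d\log n})$, even when $d$ and the degree are both polylogarithmic.

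### 4.3 Lower bound for all estimators

**Theorem 4.2.** *Let $(\log n)^{12}\le d\le n/(\log n)^{12}$. Suppose that either*

*(a) $\rho^2d\le(4-\varepsilon)\log n$, or*

*(b) $\alpha\to0$, $n\rho^2/d\to0$, and $\alpha^2\rho^2d+n\rho^4\le(4-\varepsilon)\log n$.*

*Then every estimator equals $\pi_*$ with probability $o(1)$. This remains true if the estimator is also given the latent Gram matrix of each graph.*

Part (a) is the converse of Dai et al. (2019). Part (b) is the new statement.

**Corollary 4.3 (sharp threshold).** *Assume (A) and put $\rho_*^2=4\log n/(\alpha^2d)$. Suppose that $\alpha\to1$, or that $\alpha\to0$ and $\alpha^2d\gg\sqrt{n\log n}$. If $\rho^2\ge(1+\varepsilon)\rho_*^2$, Algorithm 1 with $m$ as above succeeds w.h.p. If $\rho^2\le(1-\varepsilon)\rho_*^2$, every estimator fails w.h.p.*

In two regimes we do not obtain the sharp constant.

- If $\alpha$ stays away from $0$ and $1$, Theorems 4.1 and 4.2(a) locate the threshold for $\rho^2$ within the constant factor $\alpha^{-2}$.
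- If $\alpha\to0$ and $\alpha^2d\lesssim\sqrt{n\log n}$, Theorem 4.2 shows that $\rho^2$ must be at least of order $\max\{\log n/d,\sqrt{\log n/n}\}$. Thus the features cannot improve on the feature-free order recalled in Section 2.

### 4.4 Auxiliary results on denoising and decoupling

The first lemma says that the sparse network simulates linear attention over all vertices, with the true latent inner products as weights.

**Lemma 4.4.** *Assume (A), let $m$ be as in Theorem 4.1, and set $g_i=\frac{\sqrt\alpha}{n}\sum_j\langle x_i,x_j\rangle y_j$. Then $\max_i\|h_i-g_i\|=o_{\mathbb P}(\sqrt d)$.*

Call $F$ a *weighted feature sum* if $F=Y^\top w$, where $w\in\mathbb R^n$ is a function of $(XX^\top,YY^\top,A)$. The vectors $h_i$, $g_i$ and $h_i-g_i$ all have this form.

**Lemma 4.5.** *Assume (A). If $F$ and $F'$ are weighted feature sums of the first and second graph, then with probability $1-O(n^{-10})$,*
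$$|\langle F,F'\rangle|\lesssim\Big(\alpha\rho+\sqrt{\log n/d}\Big)\|F\|\,\|F'\|.$$

No regularity is required of the weights.

## 5 Discussion

When edges and features share a geometry, the graph supplies the shape of the latent cloud and the features supply its orientation. A shallow network combines them optimally in the regimes of Corollary 4.3. The exact constant for $\sigma^2d\asymp n$ remains open. We also leave open whether some estimator attains the bound in Theorem 4.2(b) when its two terms are comparable.

## References

- Ahmad Yarandi, M. H. and Ganassali, L. (2026). Sharp statistical thresholds for attributed Gaussian graph matching. arXiv:2603.23305.
- Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Brézin, E. and Gross, D. (1980). The external field problem in the large $N$ limit of QCD. *Phys. Lett. B*.
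- Dai, O., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. *AISTATS*.
- Ganassali, L. (2022). Sharp threshold for alignment of graph databases with Gaussian weights. *MSML*.
- *Graph matching in random geometric graphs II: Information-theoretic limits* (2026). arXiv:2612.38487.
- Huang, D., Jiao, A., Li, S. and Li, Z. (2026). Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675.
- Huang, D., Tian, C. and Yang, P. (2026). Attributed network alignment: Statistical limits and efficient algorithm. arXiv:2604.04365.
- Kaushik, C., Romberg, J. and Muthukumar, V. (2025). A general technique for approximating high-dimensional empirical kernel matrices. Preprint.
- Laha, S., Liu, S. and Austern, M. (2026). Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239.
- Liu, S. and Austern, M. (2025). Perfect recovery for random geometric graph matching with shallow graph neural networks. *AISTATS*.
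- Mao, C. and Zhang, S. (2024). Impossibility of latent inner product recovery via rate distortion. *Allerton*.
- *Matching Gaussian databases with unknown geometry: From database alignment to graph alignment* (2026). arXiv:2612.35029.
- Niu, X., Schramm, T. and Xu, J. (2026). High-dimensional Procrustes matching via tree counts. Preprint.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.*
- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.*
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
- Wang, H., Wu, Y., Xu, J. and Yolou, I. (2022). Random graph matching in geometric models: The case of complete graphs. *COLT*.
- Wu, Y., Xu, J. and Yu, S. H. (2022). Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inf. Theory*.
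- Yang, J. and Chung, H. W. (2024). Exact graph matching in correlated Gaussian-attributed Erdős–Rényi model. *ISIT*.

## A Notations and standard facts

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $S^{d-1}$, and let $N_\ell$ be its dimension. Let $P_\ell$ be the corresponding Gegenbauer polynomial, with $P_\ell(1)=1$. We have $N_1=d$ and $N_\ell\ge d^2/2$ for $\ell\ge2$.

Besides Gaussian and spherical concentration, we use the following facts (Vershynin, 2018; Boucheron et al., 2013). Since $d\ge(\log n)^{12}$, each of (F1), (F2) and (F5) holds with probability $1-O(n^{-10})$.

**(F1)** If $Z$ has $r\ge d$ independent rows, each standard Gaussian or each uniform on $\sqrt d\,S^{d-1}$, then $\|Z^\top Z/r-I\|\lesssim\sqrt{d/r}$. Also $\max_i|\|x_i\|-\sqrt d|\lesssim\sqrt{\log n}$.

**(F2)** If $E$ is standard Gaussian with $d$ columns and $M$ is independent of $E$, then $\|ME\|_F\lesssim\sqrt d\|M\|_F$. If $\operatorname{rank}M\le d$, then also $\|ME\|\lesssim\sqrt d\|M\|$.

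**(F3)** A quadratic form in standard Gaussians, with variance $v$ and a matrix of operator norm $b$, falls more than $\sqrt{2vt}+2bt$ below its mean with probability at most $e^{-t}$.

**(F4)** (Rudelson, 1999.) For at most $n$ independent random vectors $a_l$ in a Hilbert space,
$$\mathbb E\Big\|\sum_l a_l\otimes a_l\Big\|\lesssim\Big\|\sum_l\mathbb E\,a_l\otimes a_l\Big\|+\log n\cdot\mathbb E\max_l\|a_l\|^2.$$
The ambient dimension does not appear because, after symmetrization and conditioning, the vectors span at most $n$ dimensions.

**(F5)** (Pinelis, 1994.) A sum of $r$ i.i.d. Euclidean vectors, each of norm at most $b$ and second moment at most $v$, is within $C(\sqrt{rv\log n}+b\log n)$ of its mean.

## B Key results

### B.1 Proof of Theorem 4.1

Condition on $\pi_*$ and relabel the second graph so that $\pi_*$ is the identity. Its folds remain deterministic. Put $\mu=\alpha\rho d$, so that $\mu^2\ge(4+\varepsilon)d\log n$.

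**Step 1: reduction to a bilinear score.** Let $\Sigma=X^\top X/n$ and $G=(X^\top X)^{-1/2}X^\top E$. The matrices $G,G'$ are independent $d\times d$ standard Gaussian matrices, independent of $(X,X')$. Since $\alpha\sigma^2/n=(1-\alpha)/d$,
$$g_i=\sqrt\alpha\,\Sigma x_i+\sqrt{\tfrac{1-\alpha}{d}}\,G^\top\Sigma^{1/2}x_i.\tag{1}$$
Define
$$B=\sqrt\alpha\,I+\sqrt{\tfrac{1-\alpha}{d}}\,G,\qquad \Omega=BB'^\top,\qquad S_{ij}=x_i^\top\Omega x_j'.$$
We claim that
$$\max_{i,j}|\langle h_i,h_j'\rangle-S_{ij}|=o_{\mathbb P}(\mu).\tag{2}$$

First write
$$\langle h_i,h_j'\rangle-\langle g_i,g_j'\rangle=\langle h_i-g_i,h_j'\rangle+\langle g_i,h_j'-g_j'\rangle.$$
By Lemmas 4.4 and 4.5 and a union bound, this is uniformly $o_{\mathbb P}(\alpha\rho d+\sqrt{d\log n})=o_{\mathbb P}(\mu)$.

Next, the corrections $(\Sigma-I)x_i$ and $(\Sigma^{1/2}-I)x_i$ have norm $o(\sqrt d)$ by (F1). Expand $\langle g_i,g_j'\rangle-S_{ij}$ using (1). Every term contains at least one correction.

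- A term containing neither $G$ nor $G'$ is $\alpha$ times an inner product of equivariant functions of $X$ and $X'$. By Lemma D.1 it is at most $\alpha(\rho+C\sqrt{\log n/d})\cdot o(d)$ in absolute value.
- A term containing $G$ has the form $a^\top Gb/\sqrt d$, where $a,b$ are independent of $G$ and $\|a\|\|b\|=o(d)$. It is conditionally Gaussian with variance $o(d)$. Terms containing only $G'$ are the same.

A union bound over $i,j$ proves (2).

**Step 2: properties of $\Omega$.** W.h.p. $\|B\|,\|B'\|\lesssim1$. Since $\mathbb E B^\top B=I$, Gaussian concentration gives $\|B\|_F^2=(1+o_{\mathbb P}(1))d$. Conditioning on $B$ then gives $\|\Omega\|_F^2=(1+o_{\mathbb P}(1))d$. Expanding the trace gives $\operatorname{tr}\Omega=\alpha d+O_{\mathbb P}(1)$.

We also have $\Omega=(1-\alpha)GG'^\top/d+O(\sqrt\alpha)$. Given $G$, the quantity $\operatorname{tr}(GG'^\top GG'^\top)$ is a quadratic form in $G'$ whose coefficient matrix has trace and Frobenius norm $\|G\|_F^2$. Hence
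$$|\operatorname{tr}\Omega^2|\le C\sqrt\alpha\,d+O_{\mathbb P}(1).$$

**Step 3: a margin for every permutation.** Condition on an $\Omega$ with these properties. Let $\pi$ move $r\ge2$ points and have permutation matrix $P$. Then $D_\pi=\sum_i(S_{ii}-S_{i\pi(i)})$ is the bilinear form in $(X,X')$ with matrix $M=(I-P)\otimes\Omega$. Its mean is $r\rho\operatorname{tr}\Omega=(1+o(1))r\mu$, and
$$\operatorname{Var}D_\pi=\|M\|_F^2+\rho^2\operatorname{tr}M^2\le2rd\big(1+o(1)+C\sqrt{\alpha\rho}\big).$$
As a quadratic form in independent standard Gaussians, it has operator norm $O(1)$.

Apply (F3) with $t=(1+\varepsilon/8)r\log n$. At most $n^r$ permutations move $r$ points, and $\sum_{r\ge2}n^{-\varepsilon r/8}\to0$. So w.h.p., simultaneously for all $\pi\neq\mathrm{id}$,
$$\frac{D_\pi}{r}\ge(1-o(1))\mu-\sqrt{(4+\varepsilon/2)\big(1+o(1)+C\sqrt{\alpha\rho}\big)d\log n}-C\log n.$$
If $\alpha\rho$ is below a small constant depending on $\varepsilon$, the right side is at least $c\varepsilon\mu$. Otherwise $\mu\gg\sqrt{d\log n}$, and the same bound holds.

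By (2), using the actual scores changes $D_\pi$ by at most $r\cdot o_{\mathbb P}(\mu)$. The identity is therefore the unique maximizer w.h.p. ∎

### B.2 Proof of Theorem 4.2

We prove (b) and give the changes for (a) at the end. Put $\kappa=n\rho^2/d$. The hypotheses imply
$$\gamma,\kappa\to0,\qquad \rho^2d(\gamma^2+\kappa)\le(4-\varepsilon+o(1))\log n,\qquad \rho^2\log n+\rho^4d\to0.\tag{3}$$

**Step 1: a more informative experiment.** Draw independent Haar matrices $O,O'\in SO(d)$. Set $U=XO^\top$ and $V=X'O'^\top$. Let $\tilde\gamma=(1+1/\log n)\gamma$. Reveal $U$, the rows of $V$ permuted by $\pi_*$, and
$$\tilde O=O+G/\sqrt{\tilde\gamma d},\qquad \tilde O'=O'+G'/\sqrt{\tilde\gamma d},$$
where $G,G'$ are fresh standard Gaussian matrices.

These data determine the Gram matrices, from which the graphs can be simulated. By (F1), w.h.p. $\|U\|^2\le\tilde n:=(1+1/\log n)n$. On that event, with a fresh Gaussian matrix $E_0$,
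$$U\tilde O+\sigma(I-UU^\top/\tilde n)^{1/2}E_0$$
has the same law as $Y$ given $(U,O)$. The same construction applies to the second graph. It therefore suffices to prove the theorem in the new experiment.

Let $Q=OO'^\top$ and $\varrho=\rho/\sqrt{1-\rho^2}$, and divide $V$ by $\sqrt{1-\rho^2}$. Correctly aligned rows then satisfy
$$v_i=\varrho\,Q^\top u_i+\zeta_i,$$
where the $u_i,\zeta_i$ are i.i.d. $N(0,I_d)$ and independent of $(O,O',G,G')$.

Let $L_{ij}$ be the density of the aligned data with $v_i,v_j$ swapped, divided by their density without the swap. In both densities $O,O'$ are integrated out. The posterior mass of $\pi_*$ is at most $(1+\sum_{i<j}L_{ij})^{-1}$. For any estimator,
$$\mathbb P(\hat\pi=\pi_*)^2\le\mathbb E\sum_\pi\mathrm{post}(\pi)^2=\mathbb E\,\mathrm{post}(\pi_*).$$
So it suffices to show that $\sum_{i<j}L_{ij}\to\infty$ in probability.

**Step 2: the posterior of the rotation.** Let $\mathcal I$ consist of the first $n_0=\lceil n/\log n\rceil$ indices. Write $u_{ij}=(u_i-u_j)/\sqrt2$, and define $v_{ij},\zeta_{ij}$ likewise. Let $\mathcal G$ be generated by $\tilde O,\tilde O'$, the aligned rows $i\ge3$, and the additional row $(u_1+u_2,v_1+v_2)/\sqrt2$. Swapping $v_1,v_2$ fixes $\mathcal G$ and $u_{12}$, and negates $v_{12}$. The pair $(u_{12},\zeta_{12})$ is independent of $(\mathcal G,O,O')$.

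Given $\mathcal G$, the law of $(O,O')$ has density proportional to
$$\exp\big(d\langle J,O\rangle+d\langle J',O'\rangle+d\langle K,OO'^\top\rangle\big).\tag{4}$$
Here $J=\tilde\gamma\tilde O$, $J'=\tilde\gamma\tilde O'$, and $K=(\varrho/d)\sum uv^\top$, summed over the $n-1$ rows in $\mathcal G$. By (F1) and (F2), w.h.p. $\|J\|,\|J'\|\lesssim\sqrt\gamma$ and $\|K\|\lesssim\sqrt\kappa$. If $K_0$ is the part of $K$ from rows outside $\mathcal I$, then also $\|K-K_0\|\lesssim\sqrt{\kappa/\log n}$.

Let $a=\sqrt\gamma+\sqrt\kappa$. Applying Lemma E.1(ii) to each rotation given the other,
$$\mathbb E[O'\mid O,\mathcal G]=J'+K^\top O+O(a^3+a/d),$$
$$\mathbb E[O\mid O',\mathcal G]=J+KO'+O(a^3+a/d).$$
Hence $\|\mathbb E[O'\mid\mathcal G]\|\lesssim a$ and $\mathbb E[O\mid\mathcal G]=J+O(a^2+a/d)$. Therefore
$$\bar Q:=\mathbb E[Q\mid\mathcal G]=JJ'^\top+K+O(a^3+a/d).$$

Set $M=\varrho(JJ'^\top+K_0)^\top$. Since $a^6=o(\gamma^2+\kappa)$, (3) gives
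$$\|\varrho\bar Q^\top-M\|_F^2=o_{\mathbb P}(\log n).\tag{5}$$
Moreover,
$$JJ'^\top+K_0=\frac{\tilde\gamma}{d}GG'^\top+\frac\varrho d\sum_{i\notin\mathcal I}u_i\zeta_i^\top+O(\gamma^{3/2}+\kappa).$$
Given $G$ and $U$, the sum of the first two terms has $d$ i.i.d. centred Gaussian columns. Its squared Frobenius norm is thus $(1+o_{\mathbb P}(1))d(\gamma^2+\kappa)$. So w.h.p.
$$\|M\|_F^2\le(4-\varepsilon/2)\log n,\qquad \|M\|^2\lesssim\log n/d.\tag{6}$$
Redefine $M=0$ when (6) fails. Then $M$ is $\mathcal G$-measurable and independent of $(u_i,\zeta_i)_{i\in\mathcal I}$, and $\|M^\top M\|_F\to0$.

**Step 3: weights on pairs.** For distinct $i,j\in\mathcal I$, put
$$W_{ij}=\exp\big(-\langle Mu_{ij},\zeta_{ij}\rangle-\tfrac12\|Mu_{ij}\|^2\big),\qquad \tilde W_{ij}=W_{ij}\mathbf 1\{W_{ij}\le n^{2-\varepsilon/8}\}.$$
Define $d\tilde{\mathbb P}=W_{12}\,d\mathbb P$. Under $\tilde{\mathbb P}$ the law of $(\mathcal G,O,O',u_{12})$ is unchanged, and $\tilde\zeta=\zeta_{12}+Mu_{12}$ is an independent standard Gaussian. By (6),
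$$\log W_{12}=\tfrac12\|Mu_{12}\|^2-\langle Mu_{12},\tilde\zeta\rangle\le(2-\varepsilon/4)\log n+O_{\tilde{\mathbb P}}(\sqrt{\log n}).$$
Thus $\mathbb E[\tilde W_{12}\mid M]\to1$, uniformly in $M$.

Given $M$, weights on disjoint pairs are independent, and $\mathbb E[\tilde W_{12}^2\mid M]\le n^{2-\varepsilon/8}$. For overlapping pairs, integrating over the $\zeta_i$ gives
$$\mathbb E[W_{12}W_{13}\mid M]=\mathbb E\big[e^{\langle Mu_{12},Mu_{13}\rangle/2}\mid M\big]=(1+o(1))e^{\|M\|_F^2/4}\le2n^{1-\varepsilon/8}.$$
The second equality holds because the exponent is a Gaussian quadratic form with mean $\|M\|_F^2/4$, whose matrix has Frobenius norm $o(1)$.

The average of the $\tilde W_{ij}$ therefore has conditional variance $O(n^{2-\varepsilon/8}/n_0^2+n^{1-\varepsilon/8}/n_0)=o(1)$. Hence
$$\binom{n_0}{2}^{-1}\sum_{i<j\in\mathcal I}\tilde W_{ij}\to1\quad\text{in probability}.\tag{7}$$

**Step 4: the likelihood ratio under $\tilde{\mathbb P}$.** Condition on $(\mathcal G,u_{12})$. Write $\varrho Q^\top u_{12}=w+\xi$, where $w=\varrho\bar Q^\top u_{12}$. By (5) and (6), we may restrict to a high-probability event on which the bounds of Step 2 hold and
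$$\|u_{12}\|^2\le2d,\qquad\|w\|^2\lesssim\log n,\qquad \|w-Mu_{12}\|^2=o(\log n).$$
The vector $\xi$ is centred and satisfies $\|\xi\|^2\lesssim\rho^2d$. By Lemma E.1(i), $\mathbb Ee^{\langle b,\xi\rangle}\le e^{C\rho^2\|b\|^2}$ for every $b$.

Let $\varphi$ be the standard Gaussian density. The conditional $\mathbb P$-density of $v_{12}$ is $\varphi(v-w)\,\Xi(v-w)$, where
$$\Xi(y)=\mathbb E_\xi\, e^{\langle\xi,y\rangle-\|\xi\|^2/2}.$$
Let $y\sim N(b,I)$ with $\|b\|^2\lesssim\log n$. Then $\mathbb E\,\Xi(y)=\mathbb Ee^{\langle\xi,b\rangle}\ge1$. With $\tilde\xi$ an independent copy of $\xi$, (3) gives
$$\mathbb E\,\Xi(y)^2=\mathbb Ee^{\langle\xi+\tilde\xi,b\rangle+\langle\xi,\tilde\xi\rangle}\le e^{C\rho^2(\log n+\rho^2d)}=1+o(1).$$
Hence $\Xi(y)\to1$ in $L^2$, uniformly over such $b$.

Taking $b=0$ shows that $\xi+\tilde\zeta$ is within $o(1)$ of $N(0,I)$ in total variation. Under $\tilde{\mathbb P}$, the vector $v_{12}=w-Mu_{12}+\xi+\tilde\zeta$ is therefore within $o(1)$ of $N(w-Mu_{12},I)$. Applying the $L^2$ convergence to $\pm v_{12}-w$ gives
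$$L_{12}=e^{-2\langle w,v_{12}\rangle}\,\frac{\Xi(-v_{12}-w)}{\Xi(v_{12}-w)}=\exp\big(o_{\tilde{\mathbb P}}(\log n)\big).$$
In particular,
$$\mathbb E\big[W_{12}\mathbf 1\{L_{12}<n^{-\varepsilon/16}\}\big]\to0.\tag{8}$$

**Step 5: conclusion.** By exchangeability, (8) holds for every pair in $\mathcal I$. With (7) and Markov's inequality, w.h.p.
$$\sum_{i<j}L_{ij}\ge n^{-2+\varepsilon/16}\sum_{i<j\in\mathcal I}\tilde W_{ij}\mathbf 1\{L_{ij}\ge n^{-\varepsilon/16}\}\gtrsim\frac{n^{\varepsilon/16}}{(\log n)^2}\to\infty.$$
This proves (b).

For (a), reveal $O,O'$ as well, include them in $\mathcal G$, and take $M=\varrho Q^\top$. Then (5) and (6) hold and $\xi=0$, so Steps 3–5 apply. ∎

### B.3 Proof of Corollary 4.3

Achievability is Theorem 4.1. If $\alpha\to1$, impossibility follows from Theorem 4.2(a). In the other case, $\rho\le\rho_*$ implies
$$n\rho^4\le\frac{16n(\log n)^2}{(\alpha^2d)^2}=o(\log n),\qquad \frac{n\rho^2}{d}\le\frac{4n\log n}{(\alpha^2d)^2}=o(1).$$
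So Theorem 4.2(b) applies. ∎

## C Lemmas required for proof of Lemma 4.4

Let $k=\phi-p$, and let $\mathcal K$ be the operator on $L^2(S^{d-1})$ with kernel $k(\langle\theta,\tilde\theta\rangle)$. It acts on $\mathcal H_\ell$ by a scalar $\lambda_\ell$, with $\lambda_0=0$ and $\lambda_1=\lambda$. Since $\sum_\ell N_\ell\lambda_\ell^2=\mathbb Ek^2\le p$, we have $d\lambda^2\le p$, and so $s\le n/d$.

Let $p_0=\mathbb P(u\ge\tau)\le e^{-d\tau^2/2}$. From $\lambda\le\min\{p,p_0\}$ we get $s\le n\lambda\le n\min\{p,p_0\}$. Thus (A) implies
$$\lambda\ge1/n,\qquad np\ge(\log n)^{12},\qquad d\tau^2\le2\log n.$$

### C.1 The population operator

**Lemma C.1.** *Assume (A).*

*(i) $\lambda_*^2:=\sup_{\ell\ge2}\lambda_\ell^2\lesssim\lambda^2\log n/d$.*

*(ii) For every $f\in L^2(S^{d-1};\mathbb R^d)$, we have $\|\mathcal Kf(\theta)\|\le C\lambda\log n\,\|f\|_{L^2}$ outside a set of measure at most $n^{-2}$.*

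*Proof.* The kernel of $\mathcal K^2$ is $k_2(u)=(q_1-q_0)^2(\Phi(u)-p_0^2)$. Here $\Phi(u)$ is the measure of the intersection of two caps $\{\langle\theta,\cdot\rangle\ge\tau\}$ whose centres have inner product $u$.

Project a uniform point onto the plane of the two centres. Its angle is uniform, and its radius $r$ is independent of the angle, with $\mathbb P(r>t)=(1-t^2)^{(d-2)/2}$. Therefore
$$\Phi(u)=\frac1{2\pi}\mathbb E\big[(2\arccos(\tau/r)-\arccos u)_+;\ r>\tau\big],\qquad \Phi'(u)=\frac{\big(1-\frac{2\tau^2}{1+u}\big)_+^{(d-2)/2}}{2\pi\sqrt{1-u^2}}.$$
Direct integration gives $d\lambda^2\asymp(q_1-q_0)^2(1-\tau^2)^{d-1}$. Hence $c_1:=k_2'(0)$ satisfies $0\le c_1\lesssim d\lambda^2$.

The logarithmic derivative of $\Phi'$ is $O(\log n)$ on $[-1/2,1/2]$. So for $|u|\le1/\log n$,
$$k_2(u)=k_2(0)+c_1u+O(c_1u^2\log n).$$
The event $|u|>1/\log n$ has probability at most $n^{-100}$, and $\mathbb Ek_2(u)=0$. It follows that $|k_2(0)|\lesssim\lambda^2\log n$, and hence
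$$|k_2(u)-c_1u|\lesssim\lambda^2(1+du^2)\log n\qquad\text{for }|u|\le1/\log n.\tag{9}$$

For (i), use $N_\ell\ge d^2/2$ in
$$\sum_{\ell\ge2}N_\ell\lambda_\ell^4\le\mathbb E(k_2(u)-c_1u)^2\lesssim\lambda^4(\log n)^2.$$

For (ii), let $\mathcal B$ be any set of measure at least $n^{-2}$. Write $\mathbb E_{\mathcal B}$ for expectation over independent uniform points $\theta,\tilde\theta$ of $\mathcal B$. Put $g=\mathcal Kf/\|\mathcal Kf\|$, with $0/0=0$. Self-adjointness and Cauchy–Schwarz give
$$\big(\mathbb E_{\mathcal B}\|\mathcal Kf(\theta)\|\big)^2\le\|f\|_{L^2}^2\;\mathbb E_{\mathcal B}\big[k_2(\langle\theta,\tilde\theta\rangle)\langle g(\theta),g(\tilde\theta)\rangle\big].$$
Conditioning on $\mathcal B$ inflates probabilities by at most $n^2$. So $\mathbb E_{\mathcal B}\langle v,\theta\rangle^2\lesssim\log n/d$ for every unit vector $v$.

By (9), the part $k_2(u)-c_1u$ contributes $O(\lambda^2(\log n)^2)$ to the last expectation. The linear part contributes
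$$c_1\|\mathbb E_{\mathcal B}\,\theta g^\top\|_F^2\le c_1\|\mathbb E_{\mathcal B}\,\theta\theta^\top\|\;\mathbb E_{\mathcal B}\|g\|^2\lesssim\lambda^2\log n.$$
Thus the mean of $\|\mathcal Kf\|$ over every such $\mathcal B$ is at most $C\lambda\log n\|f\|_{L^2}$. This proves (ii). ∎

### C.2 Concentration on the core

Fix a fold, and let $N=|\mathcal C|\ge n/2$. Put $z_i=\sqrt d\,\theta_i$. Let $Z$ have rows $(z_l)_{l\in\mathcal C}$, and let $\Pi$ be the projection onto its column space. Define
$$T=\frac{\bar A_{\mathcal C\mathcal C}}{N\lambda},\qquad \nu_{jl}=\bar A_{jl}-\lambda\langle z_j,z_l\rangle\ \ (j\ne l),\qquad \nu_{jj}=0,\qquad \delta=\Lambda^{-1/4}\le(\log n)^{-3}.$$
For $j\notin\mathcal C$, let $\nu_j=(\nu_{jl})_{l\in\mathcal C}$ and $\Gamma=\mathbb E[\nu_j\nu_j^\top\mid Z]$.

The next proof combines decoupling with a matrix moment inequality, as Kaushik et al. (2025) do for kernel matrices.

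**Lemma C.2.** *With probability $1-O((\log n)^{-2})$, we have $\|\Gamma\|\le\delta^2N\lambda^2$ and $\|T-\Pi\|\le\delta$.*

*Proof.* The functions $f_l=k(\langle\cdot,\theta_l\rangle)-\lambda d\langle\cdot,\theta_l\rangle$ are independent. They satisfy $\|f_l\|_{L^2}^2\le p$ and $\|\mathbb Ef_l\otimes f_l\|=\lambda_*^2$. The matrix $\Gamma$ is their Gram matrix plus a diagonal matrix with entries in $[0,p]$. By (F4) and Lemma C.1(i),
$$\mathbb E\|\Gamma\|\lesssim n\lambda_*^2+p\log n\lesssim n\lambda^2\delta^4\log n.\tag{10}$$

The matrix $\nu_{\mathcal C\mathcal C}$ is four times the average of its restrictions to $\mathcal S\times(\mathcal C\setminus\mathcal S)$, over all $\mathcal S\subseteq\mathcal C$. Fix $\mathcal S$. Given the positions in $\mathcal C\setminus\mathcal S$, the rows of this block are i.i.d., and their second-moment matrix is a principal submatrix of $\Gamma$.

The expected maximum squared row norm is $O(np\log n)$. Indeed, each degree is binomial, $d\lambda^2\le p$, and $\mathbb E\max_{j\neq l}\langle z_j,z_l\rangle^2\lesssim d\log n$.

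Applying (F4) again, together with (10), gives $\mathbb E\|\nu_{\mathcal C\mathcal C}\|\lesssim n\lambda\delta^2\log n$. Finally,
$$T=\frac{ZZ^\top}{N}-\frac dNI+\frac{\nu_{\mathcal C\mathcal C}}{N\lambda},$$
and $\|ZZ^\top/N-\Pi\|\lesssim\sqrt{d/n}\le\delta^2$ by (F1). Markov's inequality completes the proof. ∎

### C.3 Proof of Lemma 4.4

There are $\lceil\log n\rceil$ folds, so Lemma C.2 holds for all of them w.h.p. We work with one fold. Positive scalar factors do not affect the output of Algorithm 1, so we insert them freely.

**Core layers.** We have $\|T^m-\Pi\|\le(1+\delta)^m-1=o(1)$. By Weyl's inequality and the choice of $m$,
$$\|T^m\|_F^2\le d(1+\delta)^{2m}+n\delta^{2m}\lesssim d.$$
Let $H=\sqrt\alpha\,T^mY_{\mathcal C}$ and $D=Z^\top H/N$. Since $\sqrt\alpha(\sqrt n+\sigma\sqrt d)\le\sqrt{2n}$, (F1) and (F2) give $\|H\|_F^2\lesssim nd$.

Pad $Z^\top T^m/N$ with zero columns outside $\mathcal C$, and let $\Delta$ be its difference from $X^\top/n$. Then $\|\Delta\|=o(n^{-1/2})$, for three reasons:

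- $Z^\top T^m=Z^\top+o(\sqrt n)$;
- $\|x_l\|/\sqrt d\to1$ uniformly, and $N/n\to1$;
- the rows of $X$ outside $\mathcal C$ form a matrix of norm $O(\sqrt{n/\log n})$.

The matrix $\Delta$ has rank at most $d$ and is independent of $E$. So (F2) and (1) give
$$D=\sqrt\alpha\,X^\top Y/n+o(1)=B+o(1).\tag{11}$$
In particular, $\|D\|\lesssim1$ and $\|D\|_F=(1+o(1))\sqrt d$.

Now condition on the positions, features and internal edges of the core. The quantities $H,D,\Gamma$ are then fixed, and we assume that they satisfy the norm bounds above. For $j\notin\mathcal C$, spherical concentration shows that $\|D^\top z_j\|-\|D\|_F$ has sub-Gaussian norm $O(1)$.

**Relay layer.** For $j\in\mathcal R$, the output before normalization is
$$a_j=\frac1{N\lambda}\sum_{l\in\mathcal C}\bar A_{jl}H_l=D^\top z_j+\frac{H^\top\nu_j}{N\lambda}.$$
The last term has second moment at most $\|\Gamma\|\|H\|_F^2/(N\lambda)^2\lesssim\delta^2d$.

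Let $\hat a_j=\|D\|_F\,a_j/\|a_j\|$. Since $\|\hat a_j-a_j\|\le\big|\|a_j\|-\|D\|_F\big|$, we get $\mathbb E\|\hat a_j-D^\top z_j\|^2\lesssim\delta^2d$. So the function $f(\theta)=\mathbb E[\hat a_j-D^\top z_j\mid\theta_j=\theta]$ satisfies $\|f\|_{L^2}\lesssim\delta\sqrt d$.

**Output layer.** For $i\in\mathcal T$, let
$$b_i=\frac1{|\mathcal R|\lambda}\sum_{j\in\mathcal R}\bar A_{ij}\hat a_j.$$
Given $\theta_i$, the terms $\bar A_{ij}\hat a_j$ are i.i.d. Each has norm at most $\|D\|_F$ and second moment at most $p\|D\|_F^2$. Moreover,
$$\mathbb E[b_i\mid\theta_i]=D^\top z_i+\mathcal Kf(\theta_i)/\lambda.$$
By Lemma C.1(ii) and (F5), with probability $1-O(n^{-2})$,
$$\|b_i-D^\top z_i\|\lesssim\sqrt d\,\big(\delta\log n+s^{-1/2}\log n\big)=o(\sqrt d).$$
Also $\|D^\top z_i\|=(1+o(1))\sqrt d$. Hence $h_i=\sqrt d\,b_i/\|b_i\|$ is within $o(\sqrt d)$ of $D^\top z_i$. By (11) and (F1), $D^\top z_i$ is within $o(\sqrt d)$ of $g_i$. A union bound over vertices finishes the proof. ∎

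## D Lemmas required for proof of Lemma 4.5

Call a random vector $F\in\mathbb R^d$ *equivariant in $X$* if, for all $R\in SO(d)$, its law given $X=xR$ equals the law of $R^\top F$ given $X=x$.

**Lemma D.1.** *Let $F-X-X'-F'$ be a Markov chain, with $F$ equivariant in $X$ and $F'$ equivariant in $X'$. For $0\le t\le1$,*
$$\mathbb P\big(|\langle F,F'\rangle|>(\rho+t)\|F\|\|F'\|\big)\le2e^{-dt^2/8}.$$

*Proof.* We may assume that $F,F'$ are unit vectors, replacing a zero vector by an independent uniform direction. Let $\Psi_\ell:S^{d-1}\to\mathcal H_\ell$ be the equivariant map with $\langle\Psi_\ell(a),\Psi_\ell(b)\rangle=P_\ell(\langle a,b\rangle)$.

The function $\psi(X)=\mathbb E[\Psi_\ell(F)\mid X]$ is equivariant and has $L^2$ norm at most one. Its component $\psi_j$ of Hermite degree $j$ is also equivariant.

Suppose that $\psi_j\ne0$. Since $\mathcal H_\ell$ is irreducible, the map $v\mapsto\langle v,\psi_j\rangle$ embeds it in the polynomials in $X$ of degree at most $j$. Rotations of the first coordinate plane act on the harmonic $(a_1+\mathrm ia_2)^\ell$ with frequency $\ell$. On polynomials of degree at most $j$, they act with frequencies at most $j$. Hence $j\ge\ell$, and
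$$|\mathbb EP_\ell(\langle F,F'\rangle)|=\Big|\sum_{j\ge\ell}\rho^j\langle\psi_j,\psi_j'\rangle_{L^2}\Big|\le\rho^\ell.$$

For $0\le b\le d/4$, expand $e^{bu}=\sum_\ell c_\ell P_\ell(u)$. The coefficients are nonnegative and summable (Schoenberg, 1942). Therefore
$$\mathbb Ee^{b\langle F,F'\rangle}\le\sum_\ell c_\ell\rho^\ell.$$
The right side is the harmonic extension of $e^{ba_1}$ from the unit sphere, evaluated at $(\rho,0,\dots,0)$.

Put $\beta=2b^2/d\le b/2$ and $w(a)=\exp(ba_1+\beta(1-\|a\|^2))$. This function has the same boundary values. It is superharmonic in the unit ball, because
$$\Delta w/w\le(b+2\beta)^2-2\beta d\le0.$$
The maximum principle gives $\mathbb Ee^{b\langle F,F'\rangle}\le e^{b\rho+2b^2/d}$. Take $b=dt/4$, apply Markov's inequality, and repeat with $-F'$. ∎

**Proof of Lemma 4.5.** Normalizing a weighted feature sum gives another one, so assume $\|F\|,\|F'\|\le1$. Weighted feature sums are equivariant. If $\gamma$ exceeds a small absolute constant, then $\alpha\gtrsim1$ and Lemma D.1 suffices. Assume from now on that $\gamma$ is below this constant.

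Draw an independent Haar matrix $R\in SO(d)$. Set $Y_0=YR^\top$ and $\mathcal F=\sigma(X,A,Y_0)$. Given $\mathcal F$, the matrix $R$ is independent of everything attached to the second graph. Its density is proportional to $\exp(d\langle J,R\rangle)$, where $J=Y_0^\top X/(\sigma^2d)$.

By (F1) and (F2), with probability $1-O(n^{-10})$,
$$\|J\|\lesssim\frac{n+\sigma\sqrt{nd}}{\sigma^2d}\lesssim\sqrt\gamma.$$
This event depends only on $XX^\top$ and $YY^\top$, so we may set $F=0$ outside it.

Now $F=R^\top Y_0^\top w$, and $Y_0^\top w$ is $\mathcal F$-measurable. By Lemma E.1, the vector $\bar F=\mathbb E[F\mid\mathcal F]$ has norm $O(\sqrt\gamma)$, and $F-\bar F$ is conditionally sub-Gaussian with variance proxy $C/d$.

The vector $\bar F$ is equivariant in $X$. Indeed, multiplying $X,Y,R$ on the right by a common rotation fixes $Y_0$ and $w$, and multiplies $J$ and $\mathbb E[R\mid\mathcal F]$ by that rotation.

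Construct $\bar F'$ in the same way, and write
$$\langle F,F'\rangle=\langle F-\bar F,F'\rangle+\langle\bar F,F'-\bar F'\rangle+\langle\bar F,\bar F'\rangle.$$
With probability $1-O(n^{-10})$, the first two terms are $O(\sqrt{\log n/d})$. By Lemma D.1, the third is $O(\gamma\rho+\gamma\sqrt{\log n/d})$. Since $\gamma\le2\alpha$, the lemma follows. ∎

## E Repeatedly used toolkit: tilted Haar measure

**Lemma E.1.** *Let $d$ be large and $\|J\|,\|J'\|,\|K\|\le1/100$. Let $R\in SO(d)$ have density proportional to $\exp(d\langle J,R\rangle)$.*

*(i) For every matrix $M$, $\mathbb E\exp\langle M,R-\mathbb ER\rangle\le\exp(C\|M\|_F^2/d)$. The same bound holds for $OO'^\top$ under the law (4).*

*(ii) $\|\mathbb ER-J\|\lesssim\|J\|^3+\|J\|/d$.*

*Proof.* (i) In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$. We use the Bakry–Émery criterion with Herbst's argument (Anderson et al., 2010, Section 4.4). It states that if the Ricci tensor minus the Hessian of the log-density is at least $cd$, then every $1$-Lipschitz function is sub-Gaussian with variance proxy $1/(cd)$.

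Along a geodesic $Re^{tS}$, with $S$ skew-symmetric, the log-density has second derivative $d\langle J,RS^2\rangle\le d\|J\|\|S\|_F^2$. For (4), the corresponding bound is
$$d\big(\max\{\|J\|,\|J'\|\}+2\|K\|\big)\big(\|S\|_F^2+\|S'\|_F^2\big).$$
So the criterion applies in both cases, even for norms up to $1/50$. The functions in question are $\sqrt2\|M\|_F$-Lipschitz.

(ii) The entries of $R$ are eigenfunctions of the Laplacian with eigenvalue $-(d-1)/2$. The gradient of the log-density is $\frac d2(J-RJ^\top R)$. Integration by parts gives the Schwinger–Dyson identity (compare Brézin and Gross, 1980)
$$(d-1)\,\mathbb ER=d\big(J-\mathbb E[RJ^\top R]\big).\tag{12}$$
In particular, $\|\mathbb ER\|\le3\|J\|$.

Put $\vartheta=\|J\|+d^{-1/2}$. Fix unit vectors $a,b$, and let $q=Rb$. By (i) and the bound just proved, $\mathbb E\langle v,q\rangle^2\lesssim\vartheta^2\|v\|^2$ for every fixed $v$.

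Given $q$, write $R=qb^\top+\tilde R$, where $\tilde R$ maps $b^\perp$ isometrically onto $q^\perp$. Let $\Pi_b,\Pi_q$ be the projections onto these hyperplanes. In suitably oriented bases, $\tilde R$ has a law of the same type on $SO(d-1)$, with parameter $\frac d{d-1}\Pi_qJ\Pi_b$. Moreover,
$$a^\top RJ^\top Rb=\langle a,q\rangle\langle Jb,q\rangle+a^\top\tilde RJ^\top q.\tag{13}$$
The first term has mean $O(\|J\|\vartheta^2)$. Since $\|\mathbb E[\tilde R\mid q]\|\lesssim\|J\|$, the second has mean $O(\|J\|^2)$. Thus (12) gives the preliminary bound $\|\mathbb ER-J\|\lesssim\|J\|\vartheta$.

Apply this preliminary bound in dimension $d-1$ to get
$$\mathbb E[\tilde R\mid q]=\Pi_qJ\Pi_b+O(\|J\|\vartheta).$$
With $J_2=J\Pi_bJ^\top$, the mean of the second term in (13) is then
$$\mathbb E\big[\langle J_2a,q\rangle-\langle a,q\rangle\,q^\top J_2q\big]+O(\|J\|^2\vartheta)=O(\|J\|^2\vartheta).$$
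Hence $\|\mathbb E[RJ^\top R]\|\lesssim\|J\|\vartheta^2$, and (12) proves (ii). ∎
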